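# Double Descent in the Loss Landscape of Maximum Manifold Capacity Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Manifold Capacity Representations (MMCR) learns from unlabeled data by maximizing the nuclear norm of a $P\times D$ matrix of centroids, where $P$ is the batch size and $D$ is the embedding dimension. Schaeffer et al. observed that its normalized error peaks at $P=D$ and advised against training there. That peak occurs for every fixed encoder, so it does not show that optimization is harder. We prove that the loss landscape has a peak of its own. For arbitrary data and augmentations, the error of every local minimum in embedding space is within $O(P/D)$ of the optimum when $P\le D$, and within $O((D/P+1/D)^{1/4})$ when $P>D$. The same accuracy can be reached in polynomial time. In contrast, at every fixed ratio $P/D$ we construct data with a bad local minimum whose excess error and surrounding barrier stay bounded away from zero as $D\to\infty$. Thus, in high dimension, all local minima are near-optimal for all data if and only if $P/D\to0$ or $P/D\to\infty$.

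## 1 Introduction

In Multi-View Self-Supervised Learning (MVSSL), a network is trained to give similar embeddings to different views of a datum without collapsing. Collapse can be prevented by contrast [1], clustering [2], distillation [3] or redundancy reduction [4]. Much of the theory describes global minimizers, through alignment and uniformity [5] or through the spectrum of an augmentation graph [6]. Less is known about whether such minimizers can be found. Landscape analyses typically assume linear encoders [7], a particular data model [8], or labels and a full batch [9].

Yerxa et al. [10] introduced Maximum Manifold Capacity Representations (MMCR), whose loss is a single nuclear norm. Schaeffer et al. [11] showed that invariant, uniform embeddings nearly minimize this loss when the batch size $P$ and the dimension $D$ are far apart. They also reported a double descent-like peak in the pretraining error at $P=D$. Their work leaves two questions open. Can MMCR be optimized on general data, where views overlap and invariance conflicts with uniformity? And does anything go wrong when $P$ is comparable to $D$?

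We answer both questions at the level of the loss landscape. We make four contributions:

1. We prove that local minima are near-optimal when $P\ll D$ and when $P\gg D\gg1$, with no assumption on the data. The bounds do not depend on the dataset size or the number of views.
2. We prove that this fails at every fixed ratio $P/D$. The worst-case quality of local minima is therefore non-monotonic in the batch size.
3. We determine the order of the worst-case excess error at small ratios: it is $\Theta(P/D)$.
4. We give a polynomial-time method that attains the bounds in item 1 from any initialization.

## 2 Preliminaries

### 2.1 Multi-View Self-Supervised Learning (MVSSL)

Let $\mathcal X$ be a finite set of $n$ possible views. A *view model* is any probability law on $K$-tuples $(x^{(1)},\dots,x^{(K)})\in\mathcal X^K$. It is *standard* if the tuple arises by applying $K$ i.i.d. random transformations to one random datum. Image-text pairs give a view model that need not be standard. A batch consists of $P$ independent tuples.

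An *embedding* is a map $z:\mathcal X\to\mathbb S^{D-1}$. Throughout, $P,D,K\ge2$. We study the loss on the space $(\mathbb S^{D-1})^n$ of all embeddings. A local minimum in the parameters of a network gives a local minimum in this space whenever the map from parameters to embeddings is open there. This holds, for example, when the last layer is linear and its $n$ input vectors are linearly independent.

### 2.2 Maximum Manifold Capacity Representations

For $w:\mathcal X\to\mathbb R^D$, let $C[w]$ be the $P\times D$ matrix whose $p$-th row is the centroid $\frac1K\sum_k w(x_p^{(k)})$. The MMCR loss of a batch is $-\|C[z]\|_*$. By Cauchy–Schwarz,

$$\|C[w]\|_*\le N\max_x|w(x)|,\qquad N:=\sqrt{P\min(P,D)}. \tag{1}$$

Define

$$F(z):=\frac{\mathbb E\|C[z]\|_*}{N}\in[0,1],\qquad F^*:=\max_zF(z).$$

Then $1-F(z)$ is the expectation of the *pretraining percent error* of [11]. By a local minimum we mean a local minimum of this error.

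## 3 A Second-Order Analysis of Maximum Manifold Capacity Representations

In this section we show that a poor embedding can always be improved by a small move, provided $P$ and $D$ are far apart. The nuclear norm is not smooth, so we work with a variational lower bound in place of its Hessian.

Fix $z$ and write $C=C[z]$. For a $P\times D$ matrix $A$, let $G(A)=AA^\top$ if $P\le D$ and $G(A)=A^\top A$ if $P>D$. Put $H=G(C)^{1/2}$. Choose a polar factor $U$ with $G(U)=I$, so that $C=HU$ in the first case and $C=UH$ in the second.

**Definition 3.1 (Optimality Gap).** The *gap* of $z$ is $\operatorname{gap}(z):=F^*-F(z)$.

**Definition 3.2 (Tangent Pair).** A *tangent pair* $(w,X)$ consists of:

- a map $w:\mathcal X\to\mathbb R^D$, not depending on the batch, with $w(x)\perp z(x)$ and $|w(x)|\le1$;
- for each batch, a matrix $X$ with $\|X\|_{\rm op}\le4$ such that $XU^\top$ (if $P\le D$) or $U^\top X$ (if $P>D$) is skew-symmetric.

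Its value on a batch is

$$Q(w,X):=\frac1N\Big(\langle X,C[w]\rangle-\tfrac12\operatorname{Tr}\big(H\,G(X)\big)-\tfrac12\langle U,C[|w|^2z]\rangle\Big).$$

**Proposition 3.3.** *Let $z_t=\sqrt{1-t^2|w|^2}\,z+tw$. There is an absolute constant $c_0\ge1$ such that, for every tangent pair and $0\le t\le1$,*

$$\tfrac12\big(F(z_t)+F(z_{-t})\big)\ge F(z)+t^2\,\mathbb E\,Q(w,X)-c_0t^4 .$$

*Proof.* Take $P>D$; the other case is its transpose. With $T=(I+t^2X^\top X)^{-1/2}$, the matrices $(U\pm tX)T$ have orthonormal columns. Hence $\|C[z_{\pm t}]\|_*\ge\langle (U\pm tX)T,C[z_{\pm t}]\rangle$. The average of the two right-hand sides is

$$\big\langle UT,\,C[\sqrt{1-t^2|w|^2}\,z]\big\rangle+t^2\langle XT,C[w]\rangle .$$

Substitute $T=I-\frac{t^2}2X^\top X+O(t^4)$ and $\sqrt{1-t^2|w|^2}=1-\frac{t^2}2|w|^2+O(t^4)$. By (1), the remainder is $O(t^4N)$. ∎

It remains to find a tangent pair whose expected value is nearly the gap. For small batches we adapt the argument of Mei et al. [13] and move toward a randomly rotated optimum.

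**Proposition 3.4.** *If $P\le D$, some tangent pair has $\mathbb EQ\ge\operatorname{gap}(z)-\frac{P+3}{2D}$.*

*Proof.* Let $v$ be an optimal embedding, $B=C[v]$, and $Y$ a polar factor of $B$. For Haar-distributed $R\in O(D)$ set

$$e(x)=v(x)^\top Rz(x),\qquad w=R^\top v-ez. \tag{2}$$

Then $C[w]=BR-C[ez]$ and $\mathbb E_R|w|^2=1-1/D$. Let $X=\Pi(YR)$, where

$$\Pi(W)=W(I-U^\top U)+\tfrac12(WU^\top-UW^\top)U$$

is the orthogonal projection onto the matrices $X$ with $XU^\top$ skew. Then $\|X\|_{\rm op}\le2$. Put $\kappa=1-\frac{P+1}{2D}$. From $\mathbb E R_{ij}R_{kl}=\delta_{ik}\delta_{jl}/D$ we get

$$\mathbb E_RXR^\top=\Big(1-\frac P{2D}-\frac1{2D}\Big)Y=\kappa Y,\qquad \mathbb E_RXX^\top=\Big(\frac{D-P}D+\frac{P-1}{2D}\Big)I=\kappa I.$$

Also, $\mathbb E_R[e(x)X]=\Pi(Yv(x)z(x)^\top)/D$ has Frobenius norm at most $1/D$. Summing over the rows gives $|\mathbb E_R\langle X,C[ez]\rangle|\le P/D$. Since $N=P$, averaging over $R$ and the batch yields

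$$\mathbb EQ\ge\Big(\kappa F^*-\frac1D\Big)-\frac\kappa2F(z)-\frac12F(z)\ge\operatorname{gap}(z)-\frac{P+3}{2D}. \tag{3}$$

Some $R$ does at least as well as the average. ∎

This bound worsens as the batch grows. Our first main result is that the landscape recovers on the other side of the threshold.

**Theorem 3.5.** *There is an absolute constant $c_1$ such that, if $P>D$, some tangent pair has*

$$\mathbb EQ\ge\operatorname{gap}(z)-c_1\Big(\frac DP+\frac1D\Big)^{1/4}.$$

The proof is in Appendix A; the idea is as follows. If $(R^\top v,YR)$ were a tangent pair for some orthogonal $R$, its expected value would be exactly the gap. The main requirement is that $U^\top YR$ be skew, and a Haar rotation misses this by a constant. For $P\gg D$, however, $U^\top Y$ is nearly the same for all batches, and rotating $v$ makes its mean symmetric. We take $R$ to be a random quarter-turn that nearly commutes with this mean, so that the product is nearly skew. Concentration can fail along small singular directions of $C$. A batch-dependent correction handles them without any bound on the condition number.

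Let $\varepsilon(P,D)$ denote the error term of Proposition 3.4 if $P\le D$, and that of Theorem 3.5 if $P>D$.

**Theorem 3.6.** *For every view model, every embedding $z$ and every $t\in(0,1]$, there is an embedding $z'$ with $\max_x|z'(x)-z(x)|\le\sqrt2\,t$ and*

$$F(z')\ge F(z)+t^2\big(\operatorname{gap}(z)-\varepsilon(P,D)\big)-c_0t^4 .$$

*In particular, every local minimum has gap at most $\varepsilon(P,D)$. At every batch size, local minima also satisfy $F(z)\ge F^*/\sqrt2-O(D^{-1/2})$.*

*Proof.* Combine the three preceding results and take the better of $z_t$ and $z_{-t}$. Letting $t\to0$ bounds the gap of a local minimum. The last claim is proved at the end of Appendix A. ∎

## 4 Double Descent in the Maximum Manifold Capacity Representations Loss Landscape

We first explain why the percent error alone cannot reveal a difficult regime. Its peak in $P$ is present even for an encoder that is never trained.

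**Proposition 4.1.** *For any fixed view model and embedding, $1-F(z)$ is nondecreasing in $P$ for $P\le D$ and nonincreasing in $P$ for $P\ge D$.*

*Proof.* Let $C_{-p}$ be $C$ with row $p$ set to zero. Since $C=\frac1{P-1}\sum_pC_{-p}$, the triangle inequality shows that $\mathbb E\|C\|_*/P$ is nonincreasing. The matrix $\frac1PC^\top C$ is the average of the matrices $\frac1{P-1}C_{-p}^\top C_{-p}$. Concavity of $\operatorname{Tr}\sqrt{\cdot}$ then shows that $\mathbb E\|C\|_*/\sqrt P$ is nondecreasing. ∎

The gap compares $z$ with the best attainable error at the same $P$ and $D$, so it is free of this effect. Our second main result shows that the regime left open by Theorem 3.6 contains real traps.

**Theorem 4.2.** *For every $K\ge2$ and $\Lambda\ge1$ there is $c=c(K,\Lambda)>0$ with the following property. Let $D\to\infty$ with $P/D\to\lambda\in(0,\Lambda]$. For all large $D$ there are a standard view model and a local minimum $z^\circ$ such that:*

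1. $\operatorname{gap}(z^\circ)\ge c\lambda$;
2. *every continuous path from $z^\circ$ to an embedding of smaller error passes through an embedding whose error exceeds that of $z^\circ$ by at least $c\lambda$.*

Appendix B contains the proof. The views come from a bounded number of groups $g$, each a copy of a Gaussian space with its own augmentation strength. A good embedding must be nearly linear on each group, say $x\mapsto L_gx$. Two rare kinds of data link the groups. The first kind rewards $L_g=I$. The second, which is slightly more frequent, rewards $L_g=V_g$ for fixed random rotations $V_g$.

The path $L_g=\cos\vartheta\,I+\sin\vartheta\,V_g$ joins the worse solution to the better one and keeps the pooled covariance of the embeddings isotropic. When $P/D$ is fixed, however, each scale of the singular spectrum weights the groups differently. The loss then demands that *each group separately* be isotropic, so each $L_g$ must stay nearly orthogonal. Under that constraint, every path between the two solutions climbs a barrier.

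Let $\Gamma_K(P,D)$ be the supremum of the gap over all view models and all of their local minima.

**Theorem 4.3 (Landscape Double Descent).** *Fix $K\ge2$, and let $D\to\infty$ with $P/D\to\lambda\in[0,\infty]$. Then*

$$\Gamma_K(P,D)\to0\quad\Longleftrightarrow\quad\lambda\in\{0,\infty\}.$$

*For $0<\lambda\le1$, all limit points of $\Gamma_K$ lie between two positive multiples of $\lambda$, with constants depending only on $K$. Both statements also hold when only standard view models are allowed.*

*Proof.* Combine Theorems 3.6 and 4.2. ∎

## 5 Compute Guarantees for Maximum Manifold Capacity Representations

The improving direction in Section 3 was built from an unknown optimum. As in [13], an eigenvector computation can replace it.

**Theorem 5.1.** *Let $0<\eta<1$. From any initialization, a randomized algorithm finds an embedding with gap at most $\varepsilon(P,D)+\eta$ with probability at least $3/4$. It uses $\operatorname{poly}(n,P,D,K,1/\eta)$ batches, arithmetic operations and matrix decompositions.*

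*Proof.* Put $\delta=\eta/(32D)$ and

$$\mathcal H(w)=\mathbb E\max_X\big\{Q(w,X)-\delta\|X\|_F^2\big\},$$

where $X$ obeys only the skew-symmetry constraint. The maximizer is linear in $w$, so $\mathcal H$ is a quadratic form on tangent fields $w$. If $\sum_x|w(x)|^2=1$, the maximizer has $\|X\|_F\le1/\delta$. By Hoeffding's inequality, polynomially many fresh batches estimate $\mathcal H$ within $\eta/(8n)$ in operator norm, with exponentially small failure probability.

If $\operatorname{gap}(z)>\varepsilon(P,D)+\eta$, Section 3 shows that the top eigenvalue of $\mathcal H$ is at least $\eta/(2n)$. We may therefore stop when the estimated top eigenvalue is below $\eta/(4n)$.

Otherwise, the estimated unit eigenvector $w$ and its maximizer $X$ give a tangent pair $(\delta w,\delta X)$ with $\mathbb EQ\ge\zeta:=\delta^2\eta/(8n)$. Move to $z_{\pm t}$ with a random sign and $t^2=\zeta/(2c_0)$. By Proposition 3.3, this raises $F$ by at least $\zeta^2/(4c_0)$ in expectation. Since $F\in[0,1]$, Markov's inequality shows that the procedure stops within $O(\zeta^{-2})$ steps with the required probability. ∎

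## 6 Relationship of MMCR to Grothendieck-Type Inequalities for Local Optima

The closest earlier results are those of Montanari [12] and Mei et al. [13]; see [15] for a recent extension. They show that local maxima of low-rank formulations of certain semidefinite programs nearly attain the value of the convex relaxation. For $P\le D$, treating the polar factors as extra variables turns MMCR into a problem of this type, and Proposition 3.4 follows their approach.

That approach requires the rank to be much larger than the size of the orthogonality constraints. For $P>D$ the two are equal. Nor can one compare with embeddings of unrestricted dimension, whose nuclear norm can be close to $P\gg\sqrt{PD}$. Theorem 3.5 instead compares with the optimum in the same dimension. Its correction term is related to the tangent direction used by McRae and Boumal [14] for orthogonal synchronization.

Among centroid losses, Sepanj et al. [16] prove that complete collapse is a strict saddle of a ridge-type relative of MMCR. We know of no earlier guarantee covering all local minima of MMCR. We also know of no earlier example of a loss whose bad local minima appear and then disappear as the batch size grows.

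## 7 Discussion

Our results give a rigorous form to the advice of [11]. When the batch size and the dimension are far apart and the dimension is large, no choice of data or augmentations creates a significantly bad local minimum. When they are proportional, overlapping views and unequal augmentation strengths can create one.

The results concern the expected loss in embedding space, in the worst case over data. They identify the whole proportional regime and do not single out the ratio $P/D=1$. The constant in Theorem 4.2 is small, and we do not show that random initialization leads into the trap. We also do not claim that the exponent $1/4$ is sharp. A natural next question is whether approximating $F^*$ is computationally hard when $P$ is proportional to $D$.

## Appendix A: Proof of Theorem 3.5

Both appendices use the normalized quantities

$$\operatorname{tr}=\operatorname{Tr}/D,\qquad \|A\|_2=\|A\|_F/\sqrt D,\qquad \|A\|_1=\|A\|_*/D.$$

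For matrices with $D$ columns, $\|A\|_1\le\|A\|_2\le\|A\|_{\rm op}$.

In this appendix only, every centroid matrix is multiplied by $\sqrt{D/P}$. Then $\|C\|_2\le1$, $F(z)=\mathbb E\operatorname{tr}H$, and

$$Q=\operatorname{tr}(X^\top C[w])-\tfrac12\operatorname{tr}(HX^\top X)-\tfrac12\operatorname{tr}(U^\top C[|w|^2z]).$$

Let $v$ be optimal and $\sigma=(D/P)^{1/4}$. Define

$$B=C[v],\quad J=(B^\top B)^{1/2},\quad Y=B(J+\sigma I)^{-1},\quad M=U^\top Y,\quad\bar M=\mathbb EM.$$

Then $\|Y\|_{\rm op}\le1$ and $\mathbb E\operatorname{tr}(Y^\top B)\ge F^*-\sigma$. Replacing $v$ by $O^\top v$, with $O$ orthogonal, replaces $\bar M$ by $\bar MO$. We may thus assume that $\bar M$ is symmetric with eigenvalues in $[0,1]$.

**Step 1: Concentration.** Put $\bar H=(\mathbb EH^2)^{1/2}$ and $\bar J=(\mathbb EJ^2)^{1/2}$. The matrix $C^\top B$ is $D/P$ times a sum of $P$ independent matrices of Frobenius norm at most one. Hence

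$$\mathbb E\|C^\top B-\mathbb EC^\top B\|_2^2\le\sigma^4.$$

The rows of $C$ lie in the range of $\bar H$ almost surely, and we invert $\bar H$ on that range. Take matrix entries between eigenbases of $H$ and $\bar H$, and use $|a-b|\le|a^2-b^2|/b$. With $c$ an unscaled centroid, so that $\bar H^2=D\,\mathbb Ecc^\top$, this gives

$$\mathbb E\|H-\bar H\|_2^2\le\mathbb E\|(H^2-\bar H^2)\bar H^{-1}\|_2^2\le\frac DP\,\mathbb E\big[|c|^2|\bar H^{-1}c|^2\big]\le\sigma^4. \tag{4}$$

The same bound holds for $J-\bar J$. Now $HM=C^\top Y$ and

$$C^\top Y(\bar J+\sigma I)=C^\top B+C^\top Y(\bar J-J).$$

So the deterministic matrix $\Theta=\mathbb E[C^\top B](\bar J+\sigma I)^{-1}$ satisfies

$$\mathbb E\|HM-\Theta\|_1\le2\sigma. \tag{5}$$

**Step 2: A random quarter-turn.** Let $\ell=\lceil\sqrt D\rceil$. Order an eigenbasis of $\bar M$ by eigenvalue, and cut it into consecutive blocks of sizes between $\ell$ and $2\ell$. Let $\mathcal E(A)$ be the block-scalar matrix with the same block traces as $A$. The oscillations of the eigenvalues within blocks sum to at most one, so

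$$\|\bar M-\mathcal E(\bar M)\|_2^2\le2\ell/D. \tag{6}$$

On a block of size $d$, take a direct sum of $\lfloor d/2\rfloor$ planar rotations by $90^\circ$, padded by a zero if $d$ is odd. Conjugate it by an independent Haar element of $O(d)$. Let $R$ be the direct sum over all blocks. It is a skew contraction with mean zero, independent of the batch.

Within a block, invariance and skew-symmetry give

$$\mathbb ER_{ij}R_{kl}=(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})/d',$$

where $d'=d-1$ for even $d$ and $d'=d$ for odd $d$. Thus $\mathbb E_RR^\top AR$ is block diagonal with blocks $(\operatorname{Tr}(A_\beta)I-A_\beta^\top)/d'$, where the $A_\beta$ are the diagonal blocks of $A$. In both $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$,

$$\|\mathbb E_RR^\top AR-\mathcal E(A)\|\le\frac2{\ell-1}\|A\|. \tag{7}$$

**Step 3: The tangent pair.** Define $e$ and $w$ by (2), using this $R$. By (7), uniformly over views, $\mathbb E_Re^2=O(1/\ell)$ and $\mathbb E_R|w|^2=1-O(1/\ell)$. In particular,

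$$\mathbb E_R\operatorname{tr}(U^\top C[|w|^2z])=\operatorname{tr}H+O(1/\ell). \tag{8}$$

For each batch put

$$M_0=\mathcal E(M),\qquad\Delta=M-M_0,\qquad X=YR+UR\Delta^\top .$$

Then $\|X\|_{\rm op}\le3$. The matrix $U^\top X=(MR+RM^\top)-RM_0$ is skew, because $M_0$ is symmetric and commutes with $R$. So $(w,X)$ is a tangent pair.

We have $C[w]=BR-C[ez]$ and $\mathbb E_R\|C[ez]\|_2^2=O(1/\ell)$. By (7),

$$\mathbb E_R\operatorname{tr}(X^\top BR)=\operatorname{tr}(Y^\top B)+\operatorname{tr}\big(\Delta\,\mathcal E(U^\top B)\big)+O(1/\ell).$$

The middle term vanishes because every diagonal block of $\Delta$ is traceless. Therefore

$$\mathbb E_R\operatorname{tr}(X^\top C[w])=\operatorname{tr}(Y^\top B)+O(\ell^{-1/2}). \tag{9}$$

Next,

$$X^\top X=R^\top Y^\top YR+R^\top M^\top R\Delta^\top+\Delta R^\top MR+\Delta R^\top R\Delta^\top.$$

By (7), up to $O(1/\ell)$ in operator norm, its mean over $R$ is

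$$\mathcal E(Y^\top Y)+M_0\Delta^\top+\Delta M_0+\Delta\Delta^\top=\mathcal E(Y^\top Y)+MM^\top-M_0^2.$$

Since $\mathcal E(Y^\top Y)\preceq I$,

$$\mathbb E_R\operatorname{tr}(HX^\top X)\le\operatorname{tr}H+\operatorname{tr}\big(H(MM^\top-M_0^2)\big)+O(1/\ell). \tag{10}$$

**Step 4: Averaging over the batch.** By (5) and then (4),

$$\mathbb E\operatorname{tr}(HMM^\top)=\mathbb E\operatorname{tr}\big((HM-\Theta)(M-\bar M)^\top\big)+\mathbb E\operatorname{tr}(HM\bar M)\le4\sigma+\operatorname{tr}(\bar H\bar M^2)+\sigma^2.$$

By (4) and the inequality $\mathbb EM_0^2\succeq\mathcal E(\bar M)^2$,

$$\mathbb E\operatorname{tr}(HM_0^2)\ge\operatorname{tr}\big(\bar H\,\mathcal E(\bar M)^2\big)-\sigma^2.$$

With (6), the middle term of (10) thus has mean at most $O(\sigma+\sqrt{\ell/D})$. Combining (8), (9) and (10),

$$\mathbb EQ\ge F^*-F(z)-O\big(\sigma+\ell^{-1/2}+\sqrt{\ell/D}\big).$$

Some $R$ does at least as well as the average, which proves the theorem. ∎

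**The last claim of Theorem 3.6.** At a local minimum, every tangent pair has $\mathbb EQ\le0$.

If $P\le D$, replace $X$ by $X/\sqrt\kappa$ in (3). This gives $F(z)\ge\sqrt\kappa F^*-2/D$, where $\kappa\ge\frac12-\frac1{2D}$.

If $P>D$, note that Step 3 applies to any contraction $Y$ and any block size. Use a single block, so $\ell=D$, and let $Y$ be a polar factor of $B$. The right side of (10) is at most $2\operatorname{tr}H+O(1/D)$. The pair $(w,X/\sqrt2)$ then gives $0\ge F^*/\sqrt2-F(z)-O(D^{-1/2})$. ∎

## Appendix B: Proof of Theorem 4.2

### B.1 A barrier between two families of rotations

Let $\mathcal G=[m]\times\{+,-\}$, and let $\mathbb E_g$ denote the uniform average over $\mathcal G$. Given $V_1,\dots,V_m$, put $V_{(j,\pm)}=\pm V_j$.

**Lemma B.1.** *For every $\eta>0$, all large $m$, and then all large $D$, there are $V_1,\dots,V_m\in SO(D)$ with two properties.*

*(i) $\mathbb E_g|\operatorname{tr}(TV_g)|\le\sqrt{2/m}$ whenever $\|T\|_{\rm op}\le1$.*

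*(ii) For all orthogonal $(O_g)_{g\in\mathcal G}$, the numbers $a=\|\mathbb E_gO_g\|_2^2$ and $b=\|\mathbb E_gO_gV_g^\top\|_2^2$ satisfy $a+b+ab/4\le1+\eta$. In particular, if $a\ge b-0.1$, then $a+1.1b\le1+\eta$.*

*Proof.* Draw the $V_j$ independently from Haar measure on $SO(D)$. For $i\ne j$, $\mathbb E(\operatorname{tr}V_i^\top V_j)^2=D^{-2}$. With probability tending to one, the Gram matrix $(\operatorname{tr}V_i^\top V_j)$ therefore has norm at most $2$. This gives (i) by Cauchy–Schwarz.

For contractions $A,B$ let $W_j(A,B)=BV_jA^\top+AV_j^\top B^\top$. The second moments of $V_j$ give

$$\mathbb E\|W_j\|_2^2=2\|A\|_2^2\|B\|_2^2+\tfrac2D\|A^\top B\|_2^2.$$

An $L$-Lipschitz function on $SO(D)^m$, with the Frobenius metric, falls $t$ below its mean with probability at most $e^{-(D-2)t^2/(24L^2)}$ [17, Theorem 5.17]. For $\frac1m\sum_j\|W_j\|_2^2$ we may take $L=8/\sqrt{mD}$. A deviation of $4\eta$ thus has probability $e^{-\Omega(mD^2\eta^2)}$.

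All these quantities are $O(1)$-Lipschitz in $(A,B)$ for the operator norm. Pairs of contractions have a net of mesh proportional to $\eta$ and size $e^{O_\eta(D^2)}$. For large $m$, a union bound shows that with probability tending to one, all contractions satisfy

$$\frac1m\sum_j\|W_j(A,B)\|_2^2\ge2\|A\|_2^2\|B\|_2^2-8\eta. \tag{11}$$

Given $(O_g)$, define the contractions

$$A_j=\tfrac12(O_{j,+}+O_{j,-}),\qquad B_j=\tfrac12(O_{j,+}-O_{j,-})V_j^\top,$$

and let $A,B$ be their averages over $j$. Then $\|A\|_2^2=a$ and $\|B\|_2^2=b$. Orthogonality gives $\|A_j\|_2^2+\|B_j\|_2^2=1$ and $W_j(A_j,B_j)=0$. So the left side of (11) is at most

$$\frac8m\sum_j\big(\|A-A_j\|_2^2+\|B-B_j\|_2^2\big)=8(1-a-b).$$

This proves the first inequality in (ii). If $a\ge0.4$, then $ab/4\ge0.1b$. If $b-0.1\le a<0.4$, then $a+1.1b\le0.95$. ∎

### B.2 The view model

Set

$$\mu=\frac1{2\sqrt{1+\Lambda}},\quad s=\frac1{100K},\quad\rho=\frac1{100(K-1)},\quad r_0=\frac1K,\quad r_1=r_0+s,\quad\eta=\frac\mu{600\sqrt K}.$$

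Fix $m$ so large that Lemma B.1 applies and $1.01(2/m)^{1/4}\le s\mu/400$. Choose distinct numbers $\rho_g\in[\frac14,\frac12]$ and put $r_g=(1+(K-1)\rho_g)/K$. Finally, let

$$p=\delta^4\lambda,\qquad h=ps\mu/100,$$

where $\delta=\delta(K,\Lambda)>0$ is small enough that $p\le0.1$ and that Section B.5 applies. Constants in $O(\cdot)$ depend only on $K$ and $\Lambda$, not on $\delta$ or $\lambda$. Terms $o(1)$ vanish as $D\to\infty$, uniformly over embeddings.

A datum is a pair $(\tau,u)$, with a type $\tau$ and an independent $u\sim\mathcal N(0,I/D)$. A transformation draws $\xi\sim\mathcal N(0,I/D)$ and a uniform $g'\in\mathcal G$, and returns a view according to this table.

| Type $\tau$ | Probability $p_\tau$ | View |
|---|---|---|
| $g\in\mathcal G$ | $(1-2.01p)/(2m)$ | $(g,\ \sqrt{\rho_g}\,u+\sqrt{1-\rho_g}\,\xi)$ |
| I | $p$ | $(g',\ \sqrt\rho\,u+\sqrt{1-\rho}\,\xi)$ |
| II | $1.01p$ | $(g',\ V_{g'}^\top(\sqrt\rho\,u+\sqrt{1-\rho}\,\xi))$ |

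Given its type and group, a view $(g,x)$ always has $x\sim\mathcal N(0,I/D)$.

To make the view set finite, replace $x$ by a point $\hat x$ of a fixed $1/D$-net of the sphere that is closest to $x/|x|$. Every embedding is then a unit-vector-valued measurable function $z(g,x)$. Two embeddings play a special role:

$$z^{\rm I}(g,x)=\hat x,\qquad z^{\rm II}(g,x)=V_g\hat x.$$

We work with $f(z)=\mathbb E\|C[z]\|_*/P$. Since $N\le P$, differences in $F$ are at least as large as those in $f$. Adding a row changes $\|C\|_*$ by at most one. In estimates that carry an $o(1)$ we may therefore assume $P=\lfloor\lambda D\rfloor$.

For a centroid $c$, let $\Sigma_\tau=D\operatorname{Cov}(c\mid\tau)$, so that $\operatorname{tr}\Sigma_\tau\le1$. Define the continuous functions

$$a(z)=\frac{\operatorname{tr}\Sigma_{\rm I}-r_0}s,\qquad b(z)=\frac{\operatorname{tr}\Sigma_{\rm II}-r_0}s .$$

For linear maps $z(g,x)=O_gx$ with $O_g$ orthogonal, expanding $\mathbb E|c|^2$ shows that these equal the numbers $a,b$ of Lemma B.1. Since $\mathbb E|\hat x-x|^2\to0$ and $\mathbb E_gV_g=0$, we have $a(z^{\rm I})\to1$ and $b(z^{\rm I})\to0$.

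### B.3 The values of the two special embeddings

We use the identity

$$\|C\|_*=\frac1\pi\int_0^\infty\log\det\big(I+C^\top C/\omega^2\big)\,d\omega. \tag{12}$$

Consider two profiles $(r_\tau)$, both assigning $r_g$ to type $g$. Profile I has $(r_{\rm I},r_{\rm II})=(r_1,r_0)$, and profile II has $(r_{\rm I},r_{\rm II})=(r_0,r_1)$. For either profile let

$$\psi(\omega)=\min_{q>0}\Big\{\lambda\sum_\tau p_\tau\log(1+r_\tau q)+\omega^2q-1-\log(\omega^2q)\Big\}.$$

This is the familiar Shannon transform of a weighted Marchenko–Pastur law [19]. The objective is strictly convex in $\log q$, and its minimizer $q=q(\omega)$ is the unique positive solution of

$$\frac1q=\omega^2+\lambda\sum_\tau\frac{p_\tau r_\tau}{1+r_\tau q}. \tag{13}$$

Put

$$\Psi=\frac1{\pi\lambda}\int_0^\infty\psi\,d\omega,\qquad \phi(r)=\frac1\pi\int_0^\infty\log(1+rq)\,d\omega.$$

We have $\omega^2\le1/q\le\omega^2+\Lambda$ and $\phi'(r)=\frac1\pi\int_0^\infty(1/q+r)^{-1}d\omega$. Hence

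$$\mu\le\phi'(r)\le\frac{\sqrt K}2\quad(r_0\le r\le1),\qquad 1\le\frac{\phi'(r_0)}{\phi'(r_1)}\le1.01. \tag{14}$$

Using the minimizer for profile II as a test value for profile I gives

$$\Psi^{\rm II}-\Psi^{\rm I}\ge0.01p\,\big(\phi^{\rm II}(r_1)-\phi^{\rm II}(r_0)\big)\ge h. \tag{15}$$

**Lemma B.2.** *For $i\in\{\mathrm I,\mathrm{II}\}$, $f(z^i)\ge\Psi^i-h/4-o(1)$.*

*Proof.* The nuclear norm is at most the sum of the row norms, so replacing $\hat x$ by $x$ costs $o(1)$. Condition on the types. A row of type $g$ or $i$ now has law $\mathcal N(0,r_\tau I/D)$.

A row $c$ of the remaining type is Gaussian given its groups $g_1,\dots,g_K$. For $i=\mathrm I$ its covariance is

$$\frac1D\Big(r_0I+\frac\rho{K^2}\sum_{k\ne l}V_{g_k}^\top V_{g_l}\Big),$$

and for $i=\mathrm{II}$ the products are $V_{g_k}V_{g_l}^\top$ instead. Let $c'\sim\mathcal N(0,r_0I/D)$ and let $T$ be a contraction. The Gaussian quadratic forms have conditional variance $O(1/D)$, so Lemma B.1(i) gives

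$$\mathbb E|c^\top Tc-c'^\top Tc'|\le\nu:=\sqrt{2/m}+o(1).$$

In (12), the row $c$ enters through the term $\log(1+c^\top Tc/\omega^2)$, where $0\preceq T\preceq I$ depends only on $\omega$ and the other rows. For $y,y'\ge0$ we have $|\log(1+y)-\log(1+y')|\le\log(1+|y-y'|)$. By Jensen's inequality, replacing $c$ by $c'$ changes $\mathbb E\|C\|_*$ by at most

$$\frac1\pi\int_0^\infty\log(1+\nu/\omega^2)\,d\omega=\sqrt\nu.$$

Replacing all such rows, one at a time, changes $f$ by at most $1.01p\sqrt\nu\le h/4+o(1)$.

The rows are now independent isotropic Gaussians with variances $r_\tau/D$. For such matrices, the Marchenko–Pastur theorem [18] states that $\operatorname{tr}(\omega^2I+C^\top C)^{-1}$ converges in probability to the solution $q(\omega)$ of (13).

Write $t=\omega^2$. The normalized log-determinant equals $\int_t^\infty\big(1/t'-\operatorname{tr}(t'I+C^\top C)^{-1}\big)dt'$. By the envelope theorem, $\psi$ is the same integral with $q$ in place of the trace. The integrands are nonnegative, so Fatou's lemma and (12) finish the proof. ∎

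### B.4 An upper bound for every embedding

From now on $r_\tau,q,\psi,\phi$ refer to profile I. Define

$$E_\omega=\lambda\sum_\tau\frac{p_\tau}{1/q(\omega)+r_\tau}\,(\Sigma_\tau-r_\tau I).$$

**Lemma B.3.** *Every embedding satisfies*

$$f(z)\le\Psi^{\rm I}+\sum_\tau p_\tau\phi'(r_\tau)(\operatorname{tr}\Sigma_\tau-r_\tau)-\frac1{2\pi\lambda(1+2\Lambda)}\int_1^2\|E_\omega\|_1^2\,d\omega+o(1).$$

*Proof.* Subtract from each row its mean given its type. The subtracted matrix has rank at most $2m+2$, hence nuclear norm $O(\sqrt P)$. We may thus assume that the rows are centered in this way.

We apply Jensen's inequality after reweighting the types, a device known as constrained annealing [20]. Let

$$y_\tau=\frac1{1+r_\tau q},\qquad \bar y=\sum_\tau p_\tau y_\tau,\qquad S=\sum_\tau p_\tau y_\tau\Sigma_\tau,\qquad Z=\det(I+C^\top C/\omega^2).$$

A $j\times j$ matrix with i.i.d. rows of second moment $\Sigma$ has expected squared determinant $j!\det\Sigma$. Apply this fact and the Cauchy–Binet formula under the type probabilities $p_\tau y_\tau/\bar y$. This gives

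$$\mathbb E\Big[Z\prod_{i=1}^Py_{\tau_i}\Big]=\bar y^P\sum_{j\le P}\frac{P!}{(P-j)!}\,e_j\Big(\frac S{D\bar y\omega^2}\Big),$$

where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues.

Use $1/(P-j)!\le e^{P\bar y}(P\bar y)^{j-P}$ and $P!\le e\sqrt P(P/e)^P$. The right side is then at most $e\sqrt P\,e^{P(\bar y-1)}\det(I+\lambda S/\omega^2)$. Jensen's inequality yields

$$\frac{\mathbb E\log Z}D\le\lambda\sum_\tau p_\tau(y_\tau-1-\log y_\tau)+\operatorname{tr}\log\Big(I+\frac{\lambda S}{\omega^2}\Big)+\frac{\log(e\sqrt P)}D .$$

By (13), $\lambda(\bar y-1)=\omega^2q-1$ and $\omega^2q(I+\lambda S/\omega^2)=I+E_\omega$. The first two terms, which are nonnegative, therefore sum to $\psi(\omega)+\operatorname{tr}\log(I+E_\omega)$.

Use this bound in (12) for $\omega\le\sqrt D$, and use $\mathbb E\log Z\le P/\omega^2$ for larger $\omega$. We obtain

$$f(z)\le\Psi^{\rm I}+\frac1{\pi\lambda}\int_0^\infty\operatorname{tr}\log(I+E_\omega)\,d\omega+o(1).$$

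The function $\beta(x)=x-\log(1+x)$ is convex, and $\beta(x)\ge\beta(|x|)\ge x^2/(2+2|x|)$ for $x>-1$. Thus

$$\operatorname{tr}\log(I+E_\omega)\le\operatorname{tr}E_\omega-\beta(\|E_\omega\|_1).$$

The integral of $\operatorname{tr}E_\omega$ gives the sum in the statement. For the last term, keep only $\omega\in[1,2]$, where $\|E_\omega\|_1\le2\Lambda$. ∎

### B.5 Good embeddings are rotations on each group

**Lemma B.4.** *Every embedding has $\operatorname{tr}\Sigma_g\le r_g$ for all $g\in\mathcal G$. If $D$ is large and $f(z)\ge\Psi^{\rm I}-p$, there are orthogonal matrices $O_g$ with $\mathbb E|z(g,x)-O_gx|^2=O(\delta^2)$ for all $g$.*

*Proof.* Fix $g$ and expand $z(g,\cdot)=\sum_{d\ge0}z_d$ by Hermite degree. Put $S_d=D\,\mathbb Ez_dz_d^\top$, so that $\sum_d\operatorname{tr}S_d=1$. Two views of a type-$g$ datum have correlation $\rho_g$, and hence

$$\Sigma_g=\sum_{d\ge1}\frac{1+(K-1)\rho_g^d}KS_d,\qquad r_g-\operatorname{tr}\Sigma_g\ge\tfrac3{32}(1-\operatorname{tr}S_1)\ge0. \tag{16}$$

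Suppose $f(z)\ge\Psi^{\rm I}-p$. In Lemma B.3, types I and II contribute $O(p)$ to the sum, and all other types contribute nonpositive terms. Consequently,

$$r_g-\operatorname{tr}\Sigma_g=O(p),\qquad\int_1^2\|E_\omega/\lambda\|_1^2\,d\omega=O(p/\lambda)=O(\delta^4).$$

Cut $[1,2]$ into $4m$ equal intervals. From every second interval choose a point $\omega_i$ with $\|E_{\omega_i}/\lambda\|_1=O(\delta^2)$. Write $\theta_i=1/q(\omega_i)\in[1,4+\Lambda]$. Removing types I and II costs $O(p)$, so

$$\Big\|\sum_{g\in\mathcal G}\frac{p_g(\Sigma_g-r_gI)}{\theta_i+r_g}\Big\|_1=O(\delta^2),\qquad i=1,\dots,2m.$$

By (13), both $1/q$ and $1/q-\omega^2$ increase with $\omega$. The $\theta_i$ are therefore at least $1/(4m)$ apart. The $r_g$ are fixed and distinct, so the Cauchy matrix $\big(1/(\theta_i+r_g)\big)_{i,g}$ is invertible, and its inverse is $O(1)$ by compactness. It follows that $\|\Sigma_g-r_gI\|_1=O(\delta^2)$ for every $g$.

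By (16), $1-\operatorname{tr}S_1=O(p)$ and $\|S_1-I\|_1=O(\delta^2)$. Write $z_1(x)=Lx$, so that $S_1=LL^\top$. Let $O_g$ be a polar factor of $L$. Since $(y-1)^2\le|y^2-1|$ for $y\ge0$, we have $\|L-O_g\|_2^2\le\|S_1-I\|_1$. Finally,

$$\mathbb E|z(g,x)-O_gx|^2=1-\operatorname{tr}S_1+\|L-O_g\|_2^2=O(\delta^2).\qquad∎$$

For such an embedding, the centroid of each type is within $O(\delta)$ in $L^2$ of the centroid of the linear maps $O_gx$. Hence $a(z)$ and $b(z)$ differ by $O(\delta)$ from the numbers $a,b$ of Lemma B.1. We fix $\delta$ so that these differences are at most $\eta/3$.

### B.6 Conclusion

Let $\mathcal A=\{z:a(z)\ge b(z)\}$, and call $\mathcal W=\{z:a(z)=b(z)\}$ the *wall*. We claim that

$$\max_{\mathcal A}f\le\Psi^{\rm I}+\frac h4+o(1),\qquad\max_{\mathcal W}f\le\Psi^{\rm I}-3h+o(1). \tag{17}$$

Since $p\ge3h$, only embeddings with $f(z)\ge\Psi^{\rm I}-p$ need to be considered. For such $z\in\mathcal A$, Lemmas B.4 and B.1 give

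$$a(z)+1.1\,b(z)\le1+2\eta,\qquad b(z)\ge-\eta.$$

Drop the group terms and the integral in Lemma B.3, all of which are nonpositive. This leaves

$$f(z)\le\Psi^{\rm I}+ps\,\phi'(r_1)\big(a(z)-1+\chi\, b(z)\big)+o(1),\qquad\chi=1.01\,\frac{\phi'(r_0)}{\phi'(r_1)}\in[1,1.03].$$

The expression in parentheses is at most $3\eta$. On the wall it is at most $\frac{2.03}{2.1}(1+2\eta)-1\le-0.03$. Together with (14), this proves (17).

Let $z^\circ$ maximize $f$ on the compact set $\mathcal A$. Since $z^{\rm I}\in\mathcal A$, Lemma B.2 gives $f(z^\circ)\ge\Psi^{\rm I}-h/4-o(1)$. By (17), for large $D$ this exceeds every value on the wall by at least $2h$. So $z^\circ$ lies in the open set $\{a>b\}$, and it is a local minimum of the error.

By Lemma B.2, (15) and (17),

$$f(z^{\rm II})-f(z^\circ)\ge h/2-o(1),$$

so $\operatorname{gap}(z^\circ)\ge h/3$ for large $D$. Every embedding better than $z^\circ$ lies outside $\mathcal A$, so every continuous path to it crosses the wall. Both claims of Theorem 4.2 follow with $c=\delta^4s\mu/300$. ∎
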